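\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}

\numberwithin{equation}{section}
\begin{document}

\title{Sidon subsets of infinite and weighted sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Koml\'os, Sulyok and Szemer\'edi proved that any $n$ integers include a Sidon set
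of size $\gg\sqrt n$. We show that the exponent $1/2$ cannot be kept for all
initial segments of an infinite set at once: there is an infinite $A\subset\N$
such that every Sidon subset contains, for infinitely many $n$, at most
$n^{0.4343}$ of the first $n$ elements of $A$. On the other hand, every infinite
$A\subset\N$ has a Sidon subset containing $\gg n^{\sqrt2-1}/\log^6n$ of its first
$n$ elements for all large $n$, which extends Ruzsa's theorem from $\N$ to
arbitrary sets. The exponent $\sqrt2-1=0.4142\ldots$ is exactly the best that can
be guaranteed by randomized rules that accept each term on the basis of its value
and position alone and then delete a vanishing proportion of the accepted terms.
We also show that the Sidon mass guaranteed for integer laws of order-two R\'enyi
entropy at most $D$ has order $D^{-1/2}e^{-D/2}$ for $D\ge1$, which answers the
critical Sidon case of a question of Woo. The main tool is that the Sidon sets of
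size $k$ in $\{1,\dots,N\}$ lie in $\exp(O(N^{1/3}\log^2N))$ containers of size
$O(N/k)$, uniformly in $k$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose an increasing sequence of integers is to be thinned until no two pairs of
its terms have the same sum. Of $1,2,3,4$ we can keep three terms, such as
$\{1,2,4\}$, and of $1,\dots,7$ we can keep four, such as $\{1,2,5,7\}$. We cannot
do both. Three admissible terms among the first four must include $4$ and use up
the differences $1,2,3$, which rules out $5$, $6$ and $7$. How much is lost when
one choice has to serve every initial segment?

A set $B\subset\Z$ is a \emph{Sidon set} if $a+b=c+d$ with $a,b,c,d\in B$ forces
$\{a,b\}=\{c,d\}$. For one segment the answer is known up to a constant: any $n$
integers include a Sidon set of size $\gg\sqrt n$ \cite{KSS}, so no finite set is
much worse than an interval. For infinite sets, write $A(x)=|A\cap[1,x]|$.
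Erd\H{o}s conjectured that for each $\varepsilon>0$ there is a Sidon set with
$B(x)\gg x^{1/2-\varepsilon}$. The best known exponent is $\sqrt2-1$, due to Ruzsa
\cite{Ruzsa98}. Inside an arbitrary infinite set $A$, the greedy algorithm gives
$B(x)\gg A(x)^{1/3}$. We show that the best exponent valid for all $A$ lies between
\[
  \theta_0=\sqrt2-1=0.41421\ldots\qquad\text{and}\qquad
  \theta_1=\frac{\sqrt{13}-1}{6}=0.43425\ldots .
\]

\begin{theorem}[Sidon subsets of infinite sets]\label{thm:main}\leavevmode
\begin{enumerate}
\item Every infinite $A\subset\N$ has a Sidon subset $B$ such that, for all large $x$,
\[
  B(x)\gg A(x)^{\theta_0}/\log^6A(x).
\]
\item For each $\theta\in[\theta_1,\frac12)$ there is a set $A\subset\N$ with
$A(x)\gg x^{2\theta^2/(1-\theta)}$ such that every Sidon set $B\subset A$
satisfies, for arbitrarily large $x$,
\[
  B(x)\ll A(x)^{\theta}\log^2A(x).
\]
\end{enumerate}
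\end{theorem}

Thus the infinite analogue of the Koml\'os--Sulyok--Szemer\'edi theorem fails by a
power. Letting $\theta\uparrow\frac12$ shows that it fails even for sets with
$A(x)\gg x^{1-\varepsilon}$, for any $\varepsilon>0$. Part 2 says nothing about
$A=\N$, so Erd\H{o}s's conjecture is untouched. For $A=\N$, part 1 gives a short
proof of Ruzsa's theorem with only a logarithmic loss.

Both exponents come from the interaction of two scales. Suppose we keep $k_1$ of
the first $n$ terms and $k_2$ of the first $N$, where $n<N$. Labelling the kept
terms by primes prevents repeated sums between the two scales while $k_1k_2$ is
below $n$. Beyond that point about $k_1^2k_2^2/N$ repetitions appear, and they can
be deleted if there are fewer than $k_2$ of them. So the construction needs, roughly,
\begin{equation}\label{eq:two}
  k_1k_2\le n\qquad\text{or}\qquad k_1^2k_2\le N .
\end{equation}
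With $k_1=n^\theta$ and $k_2=N^\theta$, this holds for all $n<N$ exactly when
$\theta\le\theta_0$.

Why should an arbitrary Sidon set obey such a condition? Let the first $n$ terms be
random points of $\{1,\dots,N\}$, and follow them by an interval of length $N$. We
prove that every Sidon subset then has
\[
  k_1k_2\ll n\qquad\text{or}\qquad k_1\ll N^{1/3}\log^2N .
\]
The first alternative is the same as in \eqref{eq:two}. The second is weaker, and
it accounts for the gap between $\theta_0$ and $\theta_1$, which we do not close.

\subsection{In what sense is Ruzsa's exponent optimal?}

The gap does close if the terms are examined one at a time. A \emph{memoryless
rule} is a random subset $\Rc$ of $\N\times\N$, with any distribution. Given
$A=\{a_1<a_2<\cdots\}$, it accepts the set
\[
  A_\Rc=\{a_n:(n,a_n)\in\Rc\}.
\]
The decision on a term may use its value, its position and unlimited shared
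randomness, but not the other terms. We say that an outcome of $\Rc$ \emph{attains
the exponent $\theta$ on $A$} if some Sidon set $B\subset A_\Rc$ satisfies
\[
  B(x)\sim A_\Rc(x)\qquad\text{and}\qquad B(x)\ge A(x)^{\theta-o(1)}
  \qquad(x\to\infty).
\]
The final deletion may depend on all of $A$, but it may remove only a vanishing
proportion of the accepted terms.

\begin{theorem}[Exact exponent for memoryless rules]\label{thm:rule}\leavevmode
\begin{enumerate}
\item There is a memoryless rule that, for every infinite $A\subset\N$, almost
surely attains the exponent $\sqrt2-1$ on $A$.
\item For every memoryless rule there is an infinite $A\subset\N$ on which, almost
surely, it attains no exponent greater than $\sqrt2-1$.
\end{enumerate}
\end{theorem}

Within this class of constructions, then, nothing can be gained in the exponent by
replacing the primes with another algebraic structure.

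\subsection{How much mass can a Sidon set keep?}

Several scales also compete when the points carry unequal probabilities. This is
the setting of Woo \cite{Woo}, who answered a stability question of Li, Gavalakis
and Kontoyiannis \cite{LGK} by estimating the deletion cost
\[
  \delta(X)=1-\sup\{\PR(X\in B):B\text{ Sidon}\}.
\]
For a probability vector $p_1\ge p_2\ge\cdots$, let $\sigma(p)$ be the infimum of
$1-\delta(X)$ over integer-valued $X$ whose atoms have these masses, and put
\[
  \|p\|_*=\sup_{n\ge1}\frac{p_1+\dots+p_n}{\sqrt n}.
\]
This norm is equivalent to the weak $\ell^2$ norm.

\begin{theorem}[Weighted Sidon extraction]\label{thm:weighted}
Every probability vector satisfies $\sigma(p)\gg\|p\|_*$. If $p$ has $N\ge2$ atoms,
then
\[
  \sigma(p)\ll\|p\|_*+p_1N^{1/3}\log^2N
  \qquad\text{and}\qquad
  \sigma(p)\ll\|p\|_*\log\log(N+20).
\]
In particular $\sigma(p)\asymp\|p\|_*$ whenever $p_1\le N^{-5/6}\log^{-2}N$.
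\end{theorem}

The lower bound is a standard argument that uses one scale only. The upper bounds
say that, in the worst case, little is gained by combining scales.

Let $H_\alpha$ denote R\'enyi entropy and let $X'$ be an independent copy of $X$.
Following \cite{Woo}, write $\Phi^\Z_{\alpha,\beta,D}(C)$ for the supremum of
$\delta(X)$ over integer-valued $X$ with $H_\alpha(\{X,X'\})<\infty$ and
\[
  H_\beta(X)\le D,\qquad H_\alpha(\{X,X'\})-H_\alpha(X+X')\le C .
\]
Stability fails in the \emph{dilution regime} $0<\alpha<1$, $\beta>\alpha$. There
Woo proved $\Phi^\Z_{\alpha,\beta,D}(C)\ge1-e^{-(\beta-1)D/\beta}$ for $\beta>1$,
with equality for $\beta=2$ and $D\le\log4$. For Sidon sets,
\cite[Question~8.2]{Woo} asks what happens for large $D$, and whether this bound is
attained when $\beta\ge2$.

\begin{corollary}[The dilution regime over the integers]\label{cor:dilution}
Let $0<\alpha<1$, $\beta>\alpha$, $C>0$ and $D\ge1$. Then, with constants depending
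only on $\beta$,
\[
  1-\Phi^\Z_{\alpha,\beta,D}(C)\asymp
  \begin{cases}
    e^{-D/2},&\beta<2,\\
    D^{-1/2}e^{-D/2},&\beta=2,\\
    e^{-(\beta-1)D/\beta},&\beta>2 .
  \end{cases}
\]
\end{corollary}

At the critical order $\beta=2$ the answer is therefore negative for large $D$.
Indeed there is no $c>0$ such that every integer law $p$ gives mass $c\|p\|_2$ to
some Sidon set.

\subsection{Methods and relation to prior work}

The obstructions rest on the following description of large Sidon sets. Write
$[N]=\{1,\dots,N\}$.

\begin{theorem}[Containers for Sidon sets of a given size]\label{thm:containers}
There is an absolute constant $C_0$ such that, for all integers $N\ge2$ and
$k\ge1$, there is a family $\Tc_k$ of subsets of $[N]$ with
\[
  |\Tc_k|\le\exp\bigl(C_0N^{1/3}\log^2N\bigr),\qquad
  |T|\le C_0N/k\quad(T\in\Tc_k),
\]
such that every Sidon set $B\subset[N]$ of size $k$ is contained in some
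$T\in\Tc_k$.
\end{theorem}

Kohayakawa, Lee, R\"odl and Samotij \cite{KLRS} applied the method of Kleitman and
Winston \cite{KW} to count Sidon sets and to bound the Sidon subsets of random
sets. In their argument a container of size $O(N/k)$ is specified by a seed of
order $k$ elements. Hypergraph containers \cite{BMS,ST} also apply to this problem,
and Yang \cite{Yang} has used them to determine the logarithm of the number of
Sidon sets asymptotically. We need to control a polynomially small part of $B$, so
we can afford only far fewer than $e^{k}$ containers. The new step is to draw a
fresh seed of about $N^{1/3}$ elements each time the container shrinks. The rest of
$B$ is never recorded, and serves only to show that a good seed exists. The lemma
behind this is a balanced supersaturation statement in the sense of Morris and
Saxton \cite{MS}.

Our construction takes from Ruzsa \cite{Ruzsa98} both the logarithms of primes and
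the balance \eqref{eq:two}. See \cite{AKS} for the earlier record and
\cite{Cilleruelo} for a version with discrete logarithms. Ruzsa and Cilleruelo
assemble integers from digits. We select among given integers by a random map to
the circle, a device that goes back to Erd\H{o}s \cite{Erdos65}; related
compression arguments for finite Sidon extraction appear in \cite{Ruzsa95,BR1}.
Infinite Sidon subsets have been studied in random sets \cite{KLMR,FRS} and in the
primes, where Bailleul and Riblet \cite{BR2} show that every exponent attainable in
$\N$ is attainable. For arbitrary infinite sets we know of no earlier improvement
on the exponents $1/3$ and $1/2$.

Section~\ref{sec:prelim} collects two facts about the circle, and
Section~\ref{sec:select} constructs the selection rule. Section~\ref{sec:cont}
proves the container theorem. Sections~\ref{sec:upper} and~\ref{sec:weights} apply
it to infinite sets and to weights, and Section~\ref{sec:open} states what remains
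open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and implied constants are absolute unless stated otherwise.
A \emph{collision} is a solution of $a+b=c+d$ with $\{a,b\}\ne\{c,d\}$ as
multisets. A set is Sidon exactly when each nonzero integer is a difference of two
of its elements in at most one way. In particular a Sidon subset of $[N]$ has at
most $2\sqrt N$ elements. There are Sidon subsets of $[N]$ of size $\gg\sqrt N$
\cite{ET}. We write $\T=\mathbb R/\Z$, and $\|u\|$ for the distance from $u$ to the
nearest integer.

\begin{lemma}[random maps to the circle]\label{lem:hash}
Let $\xi,\eta,\eta'$ be independent and uniform on $\T$, and let $a\ne a'$ be
integers. Then $\xi(a-a')$, $\xi a+\eta$ and $\xi a'+\eta'$ are independent and
uniform. So are $\xi a+\eta$ and $\xi a'+\eta$.
\end{lemma}

\begin{proof}
Multiplication by a nonzero integer preserves the uniform measure, so $\xi(a-a')$
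is uniform. Conditionally on $\xi$, the other two variables are independent and
uniform. For the last assertion write $\xi a'+\eta=(\xi a+\eta)-\xi(a-a')$.
\end{proof}

\begin{lemma}[separated tags]\label{lem:tags}
There are $c_1,c_2,\ldots\in\T$ such that
\[
  \|c_{j_1}+c_{j_2}-c_{j_3}-c_{j_4}\|\ge\frac1{10\,l^3}
\]
whenever $j_1,\dots,j_4\le l$ and $\{j_1,j_2\}\ne\{j_3,j_4\}$ as multisets.
\end{lemma}

\begin{proof}
Suppose $c_1,\dots,c_{l-1}$ have been chosen. At most $4l^3$ of the expressions
involve $c_l$ with a nonzero net coefficient. Each excludes a set of measure
$1/(5l^3)$, so some value of $c_l$ satisfies all of them. If $l$ occurs with net
coefficient zero, the expression is $c_i-c_{i'}=c_i+c_i-c_i-c_{i'}$ with distinct
$i,i'<l$, and the induction hypothesis applies.
\end{proof}

\section{Selection by logarithms of primes}\label{sec:select}

Put
\[
  K_j=\frac{2^{\theta_0j}}{j^2},\qquad \rho_j=\frac1{1200\,j^3},
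\]
and let $\Pc_j$ be the set of primes in $(e^{-1/5}K_j,K_j]$. We have
$2^{\theta_0}>e^{1/5}$. By the prime number theorem there is therefore $j_0$ such
that, for $j\ge j_0$, the sets $\Pc_j$ are disjoint, $|\Pc_j|\asymp K_j/j$, and
$2K_j<2^j$. All levels below are at least $j_0$. If $p,p'\in\Pc_i$ and
$q,q'\in\Pc_l$, then $|\log(pq/p'q')|<\frac25$, and so
\begin{equation}\label{eq:gap}
  \Bigl\|\log\frac{pq}{p'q'}\Bigr\|=\Bigl|\log\frac{pq}{p'q'}\Bigr|
  \ge\frac{|pq-p'q'|}{K_iK_l}.
\end{equation}
In the same way $\|\log p-\log p'\|\ge1/K_i>2^{1-i}$ for distinct $p,p'\in\Pc_i$.

Let $\xi,\zeta,\omega,\eta_{j_0},\eta_{j_0+1},\dots$ be independent and uniform on
$\T$. The term $a_n$ has \emph{level} $j$ if $2^j\le n<2^{j+1}$. The rule accepts a
term $a$ of level $j\ge j_0$ if, for some $p\in\Pc_j$,
\begin{equation}\label{eq:accept}
  \|\xi a+\eta_j-\log p\|\le2^{-j}\qquad\text{and}\qquad
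  \|\zeta a+\omega-c_j\|\le\rho_j .
\end{equation}
The prime $p$ is then unique, and we call it the \emph{label} of $a$. This rule is
memoryless.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:rule}(1)]
\emph{Step 1: accepted terms and repeated labels.}
A term of level $j$ is accepted with a given label with probability
$4\rho_j2^{-j}$, and by Lemma~\ref{lem:hash} the outcomes for two different terms
of that level are independent. So the number $Z_j$ of accepted terms of level $j$
has mean
\[
  \mu_j=4\rho_j|\Pc_j|\asymp K_j/j^4=2^{\theta_0j}/j^6
\]
and variance at most $\mu_j$. By Chebyshev's inequality and the Borel--Cantelli
lemma, $Z_j/\mu_j\to1$ almost surely.

Delete every accepted term whose label is shared by another accepted term. By
pairwise independence the expected number deleted at level $j$ is at most
$4\rho_j\mu_j$. Let $V_j$ be the set that remains at level $j$, and let
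$V=\bigcup_jV_j$. An element of $V$ is determined by its label, $|V_j|\le K_j$, and
$V_j$ depends only on $\xi,\zeta,\omega,\eta_j$.

Consider collisions $x_1+x_2=x_3+x_4$ in $V$ with levels $j_1,\dots,j_4$, the
largest of which is $l$. Call such a collision \emph{balanced} if
$\{j_1,j_2\}=\{j_3,j_4\}$.

\emph{Step 2: unbalanced collisions.}
Here some level is less than $l/3$. Otherwise the second condition in
\eqref{eq:accept} would give
\[
  \|c_{j_1}+c_{j_2}-c_{j_3}-c_{j_4}\|\le\frac{4\cdot27}{1200\,l^3}<\frac1{10\,l^3},
\]
contrary to Lemma~\ref{lem:tags}. We claim that the expected number of unbalanced
collisions with given levels is at most
\begin{equation}\label{eq:unbal}
  16\cdot2^{-l}K_{j_1}K_{j_2}K_{j_3}K_{j_4}.
\end{equation}
Put $(\epsilon_1,\dots,\epsilon_4)=(1,1,-1,-1)$ and
$\nu=\sum_{r:j_r=l}\epsilon_r$.

Suppose $\nu\ne0$, and condition on all the random variables except $\eta_l$. This
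fixes $V_j$ for $j<l$. A collision is determined by its entries of level below $l$
and the labels $p_r$ of its entries of level $l$, for which there are at most
$\prod_rK_{j_r}$ choices. At most three entries have level $l$, so a given choice
can occur only if
\[
  \Bigl\|\nu\eta_l-\sum_{j_r=l}\epsilon_r\log p_r-\sum_{j_r<l}\epsilon_r\xi x_r
  \Bigr\|\le3\cdot2^{-l}.
\]
This has probability at most $6\cdot2^{-l}$, and \eqref{eq:unbal} follows.

Suppose $\nu=0$. The collision then has the form $x+y=x'+y'$, where $y,y'$ have
level $l$ and $x,x'$ have distinct levels $i,i'<l$. Fix terms $x,x'$ of $A$ at these
levels, in $2^{i+i'}$ ways, and fix the labels $p,p',q,q'$ of $x,x',y,y'$. These
data determine the collision, and it can occur only if
\begin{equation}\label{eq:three}
\begin{gathered}
  \|\xi(x-x')-\log(q'/q)\|\le2^{1-l},\\
  \|\xi x+\eta_i-\log p\|\le2^{-i},\qquad
  \|\xi x'+\eta_{i'}-\log p'\|\le2^{-i'} .
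\end{gathered}
\end{equation}
By Lemma~\ref{lem:hash} this has probability $16\cdot2^{-l-i-i'}$, which again
gives \eqref{eq:unbal}.

One level equals $l$, another is below $l/3$, and $1-7\theta_0/3>\frac1{40}$. So
\eqref{eq:unbal} is at most $16K_l2^{-l/40}$. Summing over at most $l^4$ choices of
levels, the expected number of unbalanced collisions with largest level $l$ is
$O(\mu_l/l^2)$.

\emph{Step 3: balanced collisions.}
These have the form $x+y=x'+y'$ with distinct $x,x'\in V_i$ and $y,y'\in V_l$,
where $i\le l$. Let $p,p',q,q'$ be the labels of $x,x',y,y'$. Since labels determine
elements, unique factorization gives $pq\ne p'q'$. The shifts $\eta_i$ and $\eta_l$
cancel, so \eqref{eq:accept} and \eqref{eq:gap} give
\begin{equation}\label{eq:close}
  1\le|pq-p'q'|\le2^{2-i}K_iK_l .
\end{equation}
In particular $i\le2+\theta_0(i+l)$. As $\theta_0/(1-\theta_0)=1/\sqrt2$, this
forces $i\le l/\sqrt2+4$.

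Given $p$ and $q$, condition \eqref{eq:close} leaves at most $2^{3-i}K_iK_l$ values
of $p'q'$, each with at most two ordered factorizations into primes. So there are at
most $2^{4-i}K_i^2K_l^2$ choices of labels, and at most $2^{2i}$ choices of $x,x'$
in $A$. The first two conditions in \eqref{eq:three} are still necessary, and they
hold together with probability $2^{3-i-l}$. The expected number of balanced
collisions with largest level $l$ is therefore at most
\[
  128\cdot2^{-l}K_l^2\sum_{i\le l/\sqrt2+4}K_i^2
  \ \ll\ K_l\,\frac{2^{((1+\sqrt2)\theta_0-1)l}}{l^6}
  =\frac{K_l}{l^6}\asymp\frac{\mu_l}{l^2}.
\]

\emph{Step 4: deletion.}
From each collision in $V$ delete an entry of the largest level. The remaining set
$B$ is Sidon. Let $D_l$ be the total number of accepted terms of level $l$ deleted
here or in Step 1. We have shown that $\E D_l\ll\mu_l/l^2$. Hence
$\sum_lD_l/\mu_l<\infty$ almost surely, and in particular $D_l=o(\mu_l)$. If
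$2^j\le n<2^{j+1}$, then among the first $n$ terms at least
$Z_{j-1}\gg\mu_j\asymp n^{\theta_0}/\log^6n$ are accepted, and at most
$\sum_{l\le j}D_l=o(\mu_j)$ are deleted. This proves both statements.
\end{proof}

The proof uses only that the terms $a_n$ are distinct integers, so it applies to
any enumeration of $A$.

\section{Containers for large Sidon sets}\label{sec:cont}

Let $B,T\subset[N]$ with $B$ Sidon. A pair of distinct points $x,x'\in T$ is an
\emph{edge} if $x-x'=b-b'$ for some $b,b'\in B$. The pair $\{b,b'\}$ is then unique,
and we say that the edge \emph{uses} $b$ and $b'$. Edges must exist once $|B||T|$
exceeds $2N$. The next lemma finds many of them, evenly spread.

\begin{lemma}[an evenly spread family of edges]\label{lem:edges}
Put $k=|B|$, $t=|T|$ and $R=kt/N$, and suppose $R\ge256$. There is a set $H$ of
edges such that:
\begin{enumerate}
\item $|H|\ge Rkt/128$;
\item each $x\in T$ lies in at most $2Rk$ edges of $H$, and each $b\in B$ is used
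by at most $2Rt$ edges of $H$;
\item for each $x\in T$ and $b\in B$, at most $4\sqrt t$ edges of $H$ contain $x$
and use $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: rich translates.}
Call a translate of $B$ or of $-B$ \emph{rich} if it contains more than $2\sqrt t$
points of $T$. Two distinct translates of $B$ share at most one point. So if $m$ of
them contain $r_1,\dots,r_m$ points of $T$, then
\[
  r_1+\dots+r_m\le t+\binom m2 .
\]
For $m=\lceil\sqrt t\,\rceil$ the right side is at most $2t$. Hence $B$ has fewer
than $\sqrt t$ rich translates, and for these $\sum r_i\le3t/2$. Since $r_i\le k$,
they contain at most $3kt/4$ pairs of points of $T$. The same holds for $-B$. Call
an edge \emph{good} if it lies in no rich translate. All but at most $3kt/2$ edges
are good.

An edge that contains $x$ and uses $b$ lies in $(x-b)+B$ or in $(x+b)-B$. So every
set of good edges satisfies (3).

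\emph{Step 2: counting good edges.}
Let $U\subset T$ and $B'\subset B$, with $|U|\ge t/2$ and $|B'|\ge k/2$. Let $r(z)$
count the representations $z=x+b$ with $x\in U$ and $b\in B'$. The number of edges
inside $U$ that use only elements of $B'$ is
\[
  \sum_{z\le2N}\binom{r(z)}2\ \ge\ \frac{(kt/4)^2}{4N}-\frac{kt}2
  =\frac{Rkt}{64}-\frac{kt}2,
\]
by the Cauchy--Schwarz inequality. At least $(R/64-2)kt\ge Rkt/128$ of them are good.

\emph{Step 3: bounded degrees.}
Let $H$ be a maximal set of good edges satisfying (2). Let $U$ consist of the points
lying in fewer than $Rk$ edges of $H$, and let $B'$ consist of the elements used by
fewer than $Rt$ edges of $H$. If $|U|<t/2$ or $|B'|<k/2$, then $|H|\ge Rkt/4$.
Otherwise, by maximality, $H$ contains all the good edges counted in Step 2. In
both cases (1) holds.
\end{proof}

For $S\subset[N]$ let $\Gamma_S$ be the graph on $[N]$ in which distinct $x,x'$ are
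adjacent if $x-x'\in S-S$. It depends on $S$ alone.

\begin{lemma}[a small seed]\label{lem:seed}
There are absolute constants $C_1,\gamma>0$ with the following property. Put
$s=N^{1/3}$. Let $B\subset T\subset[N]$, where $B$ is Sidon, $k=|B|\ge s$ and
$t=|T|\ge256N/k$. Then there is $S\subset B$ with $|S|\le C_1s$ such that
$\Gamma_S[U]$ has maximum degree at least $t/(512s)$ for every $U\subset T$ with
$|U|\ge(1-\gamma)t$.
\end{lemma}

\begin{proof}
Take $H$ from Lemma~\ref{lem:edges}. Put each element of $B$ into $S$ independently
with probability $q=s/k$, and let $H_S\subset\Gamma_S$ consist of the edges of $H$
that use only elements of $S$. Set
\[
  d=q^2Rk=t/s .
\]
Then $\E|H_S|\ge td/128$. We have $d\ge1$ because $t\ge k\ge s$, and
$q\sqrt t\le d$ because $k^2t\ge kN\ge s^4$.

Fix an edge of $H$, using $b$ and $b'$, and condition on $b,b'\in S$. Let $x$ be one
of its ends. At most two edges at $x$ use both $b$ and $b'$. In $H$, at most
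$8\sqrt t$ edges at $x$ use exactly one of them, and at most $2Rk$ use neither. So
the conditional expected degree of $x$ in $H_S$ is at most
\[
  2+8q\sqrt t+2q^2Rk\le12d .
\]
Let $Y$ count the edges of $H_S$ both of whose ends have degree at most $48d$ in
$H_S$. By Markov's inequality $\E Y\ge\frac12\E|H_S|\ge td/256$, and always
$Y\le24td$. With $C_1=24\cdot512$ we have $\PR(|S|>C_1s)\le1/C_1$, so this event
contributes at most $td/512$ to $\E Y$. Hence some $S$ has $|S|\le C_1s$ and
$Y\ge td/512$.

Put $\gamma=1/(48\cdot1024)$. Removing at most $\gamma t$ points destroys at most
$td/1024$ of the edges counted by $Y$. So $U$ spans at least $td/1024$ edges of
$\Gamma_S$, and has a vertex of degree at least $d/512$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:containers}]
By enlarging $C_0$ we may assume that $N$ is large. Put $s=N^{1/3}$. If $k<s$, take
for $\Tc_k$ all subsets of size $k$. So let $k\ge s$, and let $B$ be a Sidon set of
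size $k$.

\emph{Step 1: one round.}
Suppose $B\subset T$ and $t=|T|\ge256N/k$, and take $S$ from Lemma~\ref{lem:seed}.
Since $B$ is Sidon, $B\setminus S$ is independent in $\Gamma_S$. We run the
Kleitman--Winston algorithm. Start with $U=T$ and $F=\emptyset$. While
$|U|\ge(1-\gamma)t$, let $v$ be the least vertex of maximum degree in
$\Gamma_S[U]$. If $v\in B\setminus S$, add $v$ to $F$ and remove $v$ and its
neighbours from $U$. Otherwise remove only $v$.

Each addition to $F$ removes at least $t/(512s)$ points, so $|F|\le512s$. At the end
$B$ is contained in $T'=U\cup F\cup S$. The algorithm can be replayed from
$(T,S,F)$ by testing whether $v\in F$, so this triple determines $T'$. Finally
$t^2\ge kt\ge256N$, so for large $N$
\[
  |T'|\le(1-\gamma)t+(C_1+512)s\le(1-\gamma/2)t .
\]

\emph{Step 2: iteration.}
Start from $T=[N]$ and repeat Step 1, with a new seed each time, until
$|T|<256N/k$. This takes $O(\log N)$ rounds. The final set is determined by the
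sequence of pairs $(S,F)$, and each pair can be chosen in $\exp(O(s\log N))$ ways.
Let $\Tc_k$ be the family of all final sets.
\end{proof}

The consequence we need concerns all Sidon subsets of $[N]$, including those that
lie mostly outside the random set.

\begin{corollary}[intersection with a random set]\label{cor:random}
Let $N\ge2$, and let $E$ be a random subset of $[N]$ with
$\PR(X\subset E)\le\lambda^{|X|}$ for every $X\subset[N]$. With probability at least
$1-N^{-2}$, every nonempty Sidon set $B\subset[N]$ satisfies
\[
  |B\cap E|\ \ll\ \frac{\lambda N}{|B|}+N^{1/3}\log^2N .
\]
\end{corollary}

\begin{proof}
For $k\le N$ put
$m_k=\lceil e^2C_0\lambda N/k+C_0N^{1/3}\log^2N+3\log N\rceil$. For each
$T\in\Tc_k$,
\[
  \PR\bigl(|T\cap E|\ge m_k\bigr)\le\binom{|T|}{m_k}\lambda^{m_k}
  \le\Bigl(\frac{e\lambda|T|}{m_k}\Bigr)^{m_k}\le e^{-m_k}.
\]
The sum over all $T\in\Tc_k$ and all $k\le N$ is at most $N^{-2}$.
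\end{proof}

\section{Upper bounds: a sparse set followed by an interval}\label{sec:upper}

\subsection{Arbitrary Sidon subsets}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Put $a=\theta/(1-\theta)$ and $\kappa=2a\theta=2\theta^2/(1-\theta)$. Then
$\kappa<a<1$ and
\begin{equation}\label{eq:exponents}
  a-\theta=a\theta=\frac\kappa2\ge\frac13 .
\end{equation}
The inequality is $3\theta^2+\theta-1\ge0$, which is the hypothesis
$\theta\ge\theta_1$.

\emph{Step 1: the set.}
For large $N$, apply Corollary~\ref{cor:random} in $[2N]$ to a uniformly random
subset of $[N]$ of size $\lceil N^a\rceil$. We obtain a set $E_N\subset[N]$ of that
size such that
\begin{equation}\label{eq:EN}
  |B\cap E_N|\ll N^a/|B|+N^{1/3}\log^2N
\end{equation}
for every nonempty Sidon set $B\subset[2N]$. Choose large integers $N_1<N_2<\cdots$
with $N_{i+1}^\kappa>4N_i$. Form $A$ from $\N$ by removing, for every $i$, the
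integers in $(N_i^\kappa,N_i]$ that are not in $E_{N_i}$. Then
\begin{equation}\label{eq:counts}
  A(N_i)\asymp N_i^a,\qquad A(2N_i)\ge N_i .
\end{equation}
We have $A(x)\gg x$ for $1\le x\le N_1^\kappa$ and for
$2N_i\le x\le N_{i+1}^\kappa$. For $N_i^\kappa\le x\le2N_i$ it follows that
$A(x)\gg N_i^\kappa\gg x^\kappa$. So $A(x)\gg x^\kappa$ for all $x\ge1$.

\emph{Step 2: one of two scales is sparse.}
Let $B\subset A$ be Sidon and let $N=N_i$. If $B(2N)\le N^\theta$, the required
bound holds at $x=2N$ by \eqref{eq:counts}. Otherwise apply \eqref{eq:EN} to
$B\cap[2N]$. Using \eqref{eq:exponents},
\[
  B(N)\le2N^{\kappa/2}+|B\cap E_N|
  \ll N^{\kappa/2}+N^{a-\theta}+N^{1/3}\log^2N\ll N^{a\theta}\log^2N .
\]
By \eqref{eq:counts} the required bound then holds at $x=N$.
\end{proof}

\subsection{Memoryless rules}

The threshold $N^{1/3}$ above pays for a union bound over containers. A memoryless
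rule chooses its terms in the interval without seeing the sparse set, so that union
bound can be avoided.

\begin{example}[a random block]\label{ex:block}
Let $n,\ell\ge1$ be integers and put $M=n\ell$. Split $[M]$ into $n$ consecutive
intervals of length $\ell$, and let $E$ contain one uniformly random point from each,
chosen independently. The \emph{block} is $E\cup\{M+1,\dots,2M\}$.
\end{example}

\begin{proposition}[unavoidable deletion]\label{prop:block}
There is an absolute constant $\varepsilon_0>0$ with the following property. In
Example~\ref{ex:block}, fix $W\subset[M]$ and a Sidon set
$B^*\subset\{M+1,\dots,2M\}$. Put $m=|W|/\ell$ and $k=|B^*|$, and suppose
\begin{equation}\label{eq:eligible}
  m\ge\ell,\qquad k\ge\ell,\qquad mk\ge512n .
\end{equation}
Then with probability at least $\varepsilon_0$ the set $E\cap W$ is nonempty and
every Sidon set omits a proportion at least $\varepsilon_0$ of $E\cap W$ or of $B^*$.
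\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:edges} to $B^*$ and $T=W$, with $N=2M$. Here $t=m\ell$ and
$R=mk/(2n)\ge256$. At most $t\ell/2\le Rkt/512$ edges have both ends in one of the
$n$ intervals. Discard them, so that $|H|\ge Rkt/256$. Let $H'$ consist of the edges
of $H$ with both ends in $E$, and put
\[
  \Lambda=Rkt/\ell^2=Rkm/\ell .
\]
Then $\E|H'|\ge\Lambda/256$.

Condition on a given edge $xx'$ belonging to $H'$. An edge sharing one end with it
now belongs to $H'$ with probability at most $1/\ell$, and a disjoint edge with
probability at most $1/\ell^2$. Since $k\ge\ell$, the conditional expected degree of
$x$, or of $x'$, is at most
\[
  1+2Rk/\ell\le3\Lambda/m .
\]
Since $m\ge\ell$, the conditional expected number of edges of $H'$ that use a given
$b\in B^*$ is at most
\[
  1+\frac{8\sqrt t}\ell+\frac{2Rt}{\ell^2}\le\frac{(9+2R)m}\ell\le\frac{3\Lambda}k .
\]
Call an edge of $H'$ \emph{light} if each of its ends lies in at most $24\Lambda/m$
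edges of $H'$ and each of the two elements it uses is used by at most $24\Lambda/k$
edges of $H'$. Four applications of Markov's inequality show that the number $Y$ of
light edges has $\E Y\ge\Lambda/512$. Also $Y\le12\Lambda$, by summing over $B^*$.
Hence $Y\ge\Lambda/1024$ with probability at least $c=1/(12\cdot1024)$. As
$\E|E\cap W|=m$, with probability at least $c/2$ we have both
\[
  Y\ge\Lambda/1024\qquad\text{and}\qquad|E\cap W|\le2m/c .
\]

Suppose this happens. Each light edge gives a collision $x+b'=x'+b$ among four
distinct points, and a Sidon set must omit one of them. If it omits $u$ points of
$E\cap W$ and $v$ points of $B^*$, then $24\Lambda(u/m+v/k)\ge\Lambda/1024$. So
$u\gg m\gg|E\cap W|$ or $v\gg k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}(2)]
\emph{Step 1: a random input.}
Take independent blocks as in Example~\ref{ex:block}, with parameters $n_i$,
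$\ell_i=\lceil n_i^{\theta_0}\rceil$ and $M_i=n_i\ell_i\asymp n_i^{\sqrt2}$. Choose
the $n_i$ so that $\log n_i\ge i^2+\sum_{j<i}2M_j$. Let $A$ be the union of the
blocks, the $i$-th being translated by $\sum_{j<i}2M_j$. We suppress the
translations from the notation.

Fix an outcome of $\Rc$. If an integer belongs to $A$, its position in $A$ does not
depend on the random choices. So there are sets $W_i\subset[M_i]$ and
$V_i\subset\{M_i+1,\dots,2M_i\}$, depending only on $\Rc$, such that the accepted
part of block $i$ is $(E_i\cap W_i)\cup V_i$. Put $m_i=|W_i|/\ell_i$, and let
$B_i^*$ be the lexicographically first largest Sidon subset of $V_i$. Call $i$
\emph{eligible} if $W_i$ and $B_i^*$ satisfy \eqref{eq:eligible}. This too depends
only on $\Rc$. Almost every $A$ has the following properties.
\begin{enumerate}
\item[(a)] $|E_i\cap W_i|\le i^2m_i$ for all large $i$.
\item[(b)] Every Sidon subset of $E_i$ has size $O(\sqrt{n_i})$ for all large $i$.
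\item[(c)] If infinitely many $i$ are eligible, the conclusion of
Proposition~\ref{prop:block} holds for infinitely many $i$.
\end{enumerate}
Property (a) follows from Markov's inequality and the Borel--Cantelli lemma. For
(b), use Corollary~\ref{cor:random} with $N=M_i$ and $\lambda=1/\ell_i$, and note
that $\sqrt2/3<1/2$. Property (c) follows from the independence of the blocks. All
three are Borel conditions on the pair $(\Rc,A)$. By Fubini's theorem we can fix one
$A$ for which they hold for almost every $\Rc$.

\emph{Step 2: no larger exponent.}
Suppose that (a)--(c) hold and that a Sidon set $B\subset A_\Rc$ witnesses an
exponent $\theta>\theta_0$. At most $\log n_i$ terms precede block $i$. Counting up
to the end of $E_i$, we find that $|E_i\cap W_i|\ge n_i^{\theta-o(1)}$ and that $B$
omits a vanishing proportion of $E_i\cap W_i$. By (a), $m_i\ge n_i^{\theta-o(1)}$.

Let $x_i$ be the end of block $i$. Then $B(x_i)\ge n_i^{\sqrt2\theta-o(1)}$, and
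$\sqrt2\theta>\frac12$. So (b) gives
\[
  |B\cap V_i|\sim B(x_i)\sim A_\Rc(x_i)\ge|V_i|\ge|B_i^*|\ge|B\cap V_i| .
\]
Hence $|B_i^*|\ge n_i^{\sqrt2\theta-o(1)}$, and $B$ omits a vanishing proportion of
$B_i^*$. Since $\theta>\theta_0$ and $(1+\sqrt2)\theta>1$, every large $i$ is
eligible. This contradicts (c).
\end{proof}

\section{Weights and R\'enyi entropy}\label{sec:weights}

We extend $\sigma$ and $\|\cdot\|_*$ by homogeneity to weight vectors of any finite
total mass, and pad finite vectors with zeros.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
\emph{Lower bound.}
Fix $n$ and a Sidon set $F\subset[n]$ with $|F|\gg\sqrt n$. The arcs
\[
  J_f=\Bigl\{u\in\T:\Bigl\|u-\frac f{2n}\Bigr\|<\frac1{8n}\Bigr\}\qquad(f\in F)
\]
are disjoint. Map the $n$ heaviest atoms to $\T$ by $a\mapsto\xi a+\eta$, and keep
those that land in an arc containing no other image. By Lemma~\ref{lem:hash}, each
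is kept with probability at least $\frac34|F|/(4n)\gg n^{-1/2}$. Suppose kept atoms
in the arcs $J_{f_1},\dots,J_{f_4}$ satisfy $a_1+a_2=a_3+a_4$. Then
$\|(f_1+f_2-f_3-f_4)/(2n)\|<1/(2n)$, so $f_1+f_2=f_3+f_4$, and hence
$\{a_1,a_2\}=\{a_3,a_4\}$. The kept set is therefore Sidon, and its expected mass is
$\gg(p_1+\dots+p_n)/\sqrt n$.

\emph{First upper bound.}
Put $L=N^{1/3}\log^2N$. Let $\pi$ be a random permutation of $[N]$, and apply
Corollary~\ref{cor:random} to each of the sets $E_n=\{\pi(1),\dots,\pi(n)\}$, with
$\lambda=n/N$. Some $\pi$ satisfies all $N$ conclusions. Place mass $p_n$ at
$\pi(n)$. A Sidon set $B\subset[N]$ of size $k\ge1$ then has
$|B\cap E_n|\ll\min\{k,n/k\}+L$ for every $n$. Summing by parts, its mass is
\[
  \sum_{n\le N}(p_n-p_{n+1})\,|B\cap E_n|
  \ \ll\ \frac1k\sum_{n\le k^2}p_n+p_1L\ \le\ \|p\|_*+p_1L .
\]
The last assertion of the theorem follows because $\|p\|_*\ge N^{-1/2}$.

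\emph{Second upper bound.}
The first two atoms have mass $O(\|p\|_*)$. Cover the other indices by
$O(\log\log(N+20))$ disjoint ranges of the form $(y,y^{4/3}]$ with $y\ge2$. The
restriction $p'$ of $p$ to such a range has $\|p'\|_*\le\|p\|_*$, and it has at most
$y^{4/3}$ atoms, each of mass at most $\|p\|_*y^{-1/2}$. Since $\frac49<\frac12$,
the first upper bound gives $\sigma(p')\ll\|p\|_*$. Place the restrictions on
disjoint sets of integers and add these bounds.
\end{proof}

To pass to $\Phi^\Z$ we use two results of Woo, valid for $0<\alpha<1$,
$\beta>\alpha$ and every $C>0$. First, if $X_0$ has finite support in $\Z$ and
$H_\beta(X_0)<D$, then
\begin{equation}\label{eq:dilute}
  \Phi^\Z_{\alpha,\beta,D}(C)\ge\delta(X_0)
\end{equation}
\cite[Proposition~6.6 and the proof of Corollary~6.7]{Woo}. Second,
$\Phi^\Z_{\alpha,\beta,D}(C)\ge1-e^{-(\beta-1)D/\beta}$ for $\beta>1$
\cite[Corollary~6.10]{Woo}.

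\begin{proof}[Proof of Corollary~\ref{cor:dilution}]
Constants may depend on $\beta$.

\emph{Lower bounds.}
Let $H_\beta(p)\le D$ and put $u=\|p\|_*\in(0,1]$. By Theorem~\ref{thm:weighted} it
is enough to bound $u$ from below. We have $p_n\le un^{-1/2}$, and in particular
$p_n\le u^2$ for $n>u^{-2}$. So for $\beta>1$,
\[
  e^{-(\beta-1)D}\le\sum_np_n^\beta
  \le u^\beta\sum_{n\le u^{-2}}n^{-\beta/2}+u^{2(\beta-1)}
  \ll\begin{cases}
    u^{2(\beta-1)},&1<\beta<2,\\
    u^2\log(e/u),&\beta=2,\\
    u^\beta,&\beta>2 .
  \end{cases}
\]
The first and third lines give the claim. The second gives $u\gg e^{-D}$, hence
$\log(e/u)\ll D$, and then $u\gg D^{-1/2}e^{-D/2}$. For $\beta\le1$ use
$H_{3/2}\le H_\beta$.

\emph{Upper bounds.}
We may assume that $D$ is large. For $\beta>2$ the bound is the second result quoted
above. For $\beta<2$ apply \eqref{eq:dilute} to the uniform law on
$[\lceil e^D\rceil-1]$. For $\beta=2$ put $N=\lfloor De^D/21\rfloor$ and
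\[
  p_n=\frac1Z\max\{n,N^{3/4}\}^{-1/2}\qquad(n\le N),
\]
where the normalizing constant satisfies $\sqrt N\le Z\le2\sqrt N$. Then
$\|p\|_*\le2N^{-1/2}$ and $p_1\le N^{-7/8}$. Theorem~\ref{thm:weighted} gives
$\sigma(p)\ll N^{-1/2}\ll D^{-1/2}e^{-D/2}$. On the other hand,
\[
  \sum_np_n^2\ \ge\ \frac1{4N}\sum_{N^{3/4}<n\le N}\frac1n
  \ \ge\ \frac{\log N}{20N}\ >\ e^{-D}.
\]
So $H_2(p)<D$, and \eqref{eq:dilute} completes the proof.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{question}
Is $\sqrt2-1$ the best exponent valid for all infinite sets when the selection is
unrestricted? It would be enough to prove Theorem~\ref{thm:containers} with
$\exp(N^{o(1)}\sqrt{N/k})$ containers for $k\ge N^{1/3}$. The inequality in
\eqref{eq:exponents} could then be replaced by $a\theta>(1-\theta)/2$, which holds
for every $\theta>\sqrt2-1$.
\end{question}

\begin{question}
Theorem~\ref{thm:weighted} determines $\sigma(p)$ within a factor
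$O(\log\log N)$ for every vector with $N$ atoms. What is its exact order when the
weights occupy many polynomially separated scales, as for $p_n\propto n^{-1/2}$,
$n\le N$?
\end{question}

\begin{question}
Our proof of Lemma~\ref{lem:edges} relies on each difference having one
representation. For $h\ge3$, is the exponent of a $B_h$ subset that can be
guaranteed in every infinite set strictly less than $1/h$? Is the $B_h$ mass
guaranteed for integer laws with $H_h(X)\le D$ of order $D^{-1/h}e^{-(h-1)D/h}$?
\end{question}

\end{document}
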